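\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\numberwithin{equation}{section}
\DeclareMathOperator{\tr}{tr}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\tp}{\intercal}

\begin{document}

\title{Estimation of the Log-Linear Covariance Model\\ by Cutting Planes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent The logarithm of a Kronecker product covariance matrix lies in a linear space of small dimension. We let this space be arbitrary, which allows, in particular, interactions of any order among the ways of the data. The likelihood can then have spurious local maxima even in the population. We show that its global maximiser can nevertheless be computed in polynomial time, and that it attains the minimax rate in the affine-invariant metric. If there are $d$ parameters and the eigenvalues lie in $[e^{-M},e^{M}]$, the rate is $\sqrt{d/T}$. It holds once the sample size $T$ exceeds a multiple of $d\log(2M)$, and the algorithm succeeds once $T$ exceeds a multiple of $Md\log(2M)$. The cross-sectional dimension $n$ enters neither condition. For normal data, Wald tests on the mean behave as if the covariance matrix were known. Finally, interactions of fixed order and bounded strength can be estimated consistently from a single array.
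\end{abstract}

\textit{Some key words:} Covariance matrix; Ellipsoid method; Kronecker product; Matrix logarithm; Wald test

\section{Introduction}

Portfolio choice and tests of many restrictions require the inverse of an $n\times n$ covariance matrix $\Sigma$, and often only $T\ll n$ observations are available. Some structure must then be imposed. For multiway data with $n=n_1\times\cdots\times n_v$, a natural choice is the Kronecker product model
\begin{equation}\label{kron}
\Sigma=\sigma^2\times\Sigma_1\otimes\cdots\otimes\Sigma_v .
\end{equation}
Linton and Tang (2019) took the $n_j$ to be fixed and let $v\to\infty$. Their quadratic form estimator, built from partial traces of the sample covariance matrix, is consistent if $\log^3n/T\to0$. Their Wald test for the mean needs $n^{1/2}\log^3n/T\to0$ in the leading case.

Model (\ref{kron}) is now well understood. McCormack and Hoff (2023) quantified the inefficiency of the partial trace estimator. The negative log-likelihood is geodesically convex (Wiesel (2012)). Franks, Oliveira, Ramachandran and Walter (2026) and He and Cheng (2026) used this to obtain error bounds free of the condition number, and the former also analysed the computation of the estimator.

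However, (\ref{kron}) is restrictive. For portfolios sorted by size, value and industry, it forces the correlation between small and large firms to be the same in every industry. Hafner, Linton and Tang (2020) exploited the fact that under (\ref{kron}) the matrix $\log\Sigma$ is a sum of $v$ main effects, one for each way. As in the analysis of variance, the remedy is to add interactions. This leads to the \textit{log-linear covariance model} of Chiu, Leonard and Tsui (1996),
\begin{equation}\label{model}
\Sigma=e^{H},\qquad H\in\cL,
\end{equation}
where $\cL$ is a known linear space of symmetric matrices, of dimension $d\ge1$. Related specifications appear in spatial econometrics (LeSage and Pace (2007)), in volatility modelling (Kawakatsu (2006)), and in Battey (2017) and Archakov and Hansen (2021).

The existing methods do not carry the small sample sizes of (\ref{kron}) over to (\ref{model}). The asymptotics of Chiu, Leonard and Tsui (1996) keep $n$ fixed. Projecting the logarithm of the sample covariance matrix, as in Hafner, Linton and Tang (2020), requires $T>n$. Zwiernik (2023) gave a convex moment-matching estimator, whose accuracy depends on the spread of the eigenvalues of $\Sigma$. This matters, because the condition number in (\ref{kron}) is typically a power of $n$. Geodesic convexity is lost, and we show that even the population likelihood can have spurious local maxima.

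In this article we treat every space $\cL$. Let the eigenvalues of $\Sigma$ lie in $[e^{-M},e^M]$. We prove that the quasi-maximum likelihood estimator (QMLE) has error of order $\sqrt{d/T}$ in the affine-invariant metric once $T\gtrsim d\log(2M)$, and that no estimator does better near any point of any model. Our main result is that the global QMLE can be \textit{computed in polynomial time} once $T\gtrsim Md\log(2M)$. To our knowledge, no polynomial-time method for general $\cL$ was known to work with a sample size polynomial in $d$ and $M$ when $n>T$. For Kronecker products with $q$-way interactions and a condition number polynomial in $n$, it suffices that $(\log n)^{q+1}\log\log n/T\to0$.

The proof rests on two facts. First, there is an estimating function, different from the score, which always points towards the truth in the population. Its noise \textit{in that one direction} is small relative to its mean, and a cutting plane method needs nothing more. Second, the model has bounded curvature in the Fisher metric, uniformly in $\cL$, $n$ and $\Sigma$.

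The sign property is an instance of Klein's trace inequality argument. Monotone estimating functions were used by Juditsky and Nemirovski (2019), and ellipsoid methods under such a one-point (Minty) condition by Anagnostides, Farina, Sandholm and Zhang (2025). Our single-array result follows the strong convexity strategy of Anshu, Arunachalam, Kuwahara and Soleimanifar (2021) for quantum Gibbs states on lattices. See Bakshi, Liu, Moitra and Tang (2024) and Chen, Anshu and Nguyen (2025) for later work on that problem.

Section 2 describes the model and Section 3 the estimator. Section 4 gives the rates of convergence, Section 5 treats tests on the mean, and Section 6 concludes. Proofs are in the Appendix, with auxiliary lemmas in Section B.

\subsection{Notation}

We write $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, and $\langle A,B\rangle:=\tr(A^\tp B)$. The orthogonal projection onto a space $\mathcal V$ of matrices is $P_{\mathcal V}$. Derivatives of maps between matrices are measured in the Frobenius norm. Unless stated otherwise, $C$ and $c$ are positive constants that depend only on the constant $K$ in Assumption \ref{data} and may change from line to line. An \textit{absolute} constant depends on nothing.

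\section{The Model and Identification}

The exponential is a bijection from symmetric to positive definite matrices, so $H$ is identified. Our loss is the affine-invariant (Fisher--Rao) metric
\[
\delta(\Sigma',\Sigma):=\|\log(\Sigma^{-1/2}\Sigma'\Sigma^{-1/2})\|_F .
\]
It is unchanged by inversion and by linear transformations of the data (Bhatia (2007), Chapter 6). It is not divided by $\sqrt n$. Thus $\delta\to0$ means that the two normal laws merge in total variation, and always $e^{-\delta}\Sigma\preceq\Sigma'\preceq e^{\delta}\Sigma$.

Our leading example concerns multiway data. Let $\cE_j$ be the map that takes the partial trace of a matrix over way $j$ and puts $I_{n_j}/n_j$ in its place. Every symmetric $H$ has the orthogonal decomposition
\[
H=\sum_{J\subseteq\{1,\dots,v\}}H_J,\qquad H_J:=\prod_{j\in J}(1-\cE_j)\prod_{j\notin J}\cE_j\,H,
\]
in which $H_J$ acts only on the ways in $J$. The \textit{$q$-way interaction model} is
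\[
\cL_q:=\{H:H_J=0\text{ whenever }|J|>q\}.
\]
Then $\cL_1$ is model (\ref{kron}), and $\cL_v$ is unrestricted. If $q$ is fixed and $2\le n_j\le\bar n$, then $d\le(v+1)^q\bar n^{2q}=O(\log^qn)$. The interactions need not commute.

For symmetric $G$ and $E$, define
\[
\cJ_GE:=\int_{-1/2}^{1/2}e^{sG}Ee^{-sG}\,ds .
\]
In an eigenbasis of $G$, with eigenvalues $g_a$, this multiplies entry $(a,b)$ by $\sinh(x)/x$, where $x=(g_a-g_b)/2$. Hence $\|\cJ_GE\|_F\ge\|E\|_F$. The Fisher information of one normal observation in direction $E$ is $\|\cJ_GE\|_F^2/2$. Given the true $H$, put
\[
Y(G):=e^{H/2}e^{-G}e^{H/2}-I,\qquad \xi(G):=\cJ_H(H-G),\qquad \cT:=\cJ_H\cL .
\]

\begin{lemma}\label{chart}
The following hold for every $n$ and every symmetric $H$.
\begin{enumerate}[(i)]
\item If $\|Y(G)\|_F\le1/8$, then $\frac23\|Y(G)\|_F\le\|\xi(G)\|_F\le\frac43\|Y(G)\|_F$.
\item On the ball $\|\xi\|_F\le1/12$ we have $\|Y\|_F\le1/8$ and $Y=\Psi(\xi)$. The map $\Psi$ is smooth, $\Psi(0)=0$, $D\Psi(0)$ is the identity, and the first three derivatives of $\Psi$ are bounded by absolute constants.
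\item On that ball, $\delta(e^G,e^{G'})$ lies between two absolute positive multiples of $\|\xi(G)-\xi(G')\|_F$.
\end{enumerate}
\end{lemma}

The norm of $\cJ_H$ can be exponentially large in $\|H\|$. Lemma \ref{chart} says that, after this linear change of coordinates, no dependence on $H$ remains.

\section{Estimation}

Let $N:=T-1$ and $S:=N^{-1}\sum_{t=1}^T(y_t-\bar y)(y_t-\bar y)^\tp$. If the mean $\mu$ is known, we may centre at $\mu$ and take $N:=T$. Given $M\ge1$, let $\Theta:=\{G\in\cL:\|G\|\le2M\}$. The QMLE is $\hat\Sigma:=e^{\hat H}$, where $\hat H$ minimises
\[
\ell(G):=\tr(Se^{-G})+\tr G
\]
over $\Theta$. Local search cannot be relied on to find it.

\begin{lemma}\label{spurious}
There is a model with $n=d=2$ in which $\ell$, evaluated with $S=\Sigma$, has a local minimiser other than $H$.
\end{lemma}

To locate the right neighbourhood we use the estimating function
\[
V(G):=P_{\cL}\Big(\tfrac12\big(Se^{-G}+e^{-G}S\big)-I\Big).
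\]
With $Z:=\Sigma^{-1/2}S\Sigma^{-1/2}-I$, for $G\in\cL$ we have
\begin{equation}\label{cut}
\langle V(G),H-G\rangle=m(G)+\tr\big(ZQ(G)\big),
\end{equation}
where
\[
m(G):=\tr\big[(H-G)(e^He^{-G}-I)\big],\qquad Q(G):=e^{H/2}e^{-G}(H-G)e^{H/2}.
\]

\begin{lemma}\label{sign}
If $\|H\|\le M$ and $\|G\|\le2M$, then $m:=m(G)\ge0$ and
\[
\|Y(G)\|_F\le\sqrt m+m/4,\qquad\|Q(G)\|_F\le\sqrt M\,(2\sqrt m+m).
\]
\end{lemma}

So the mean of (\ref{cut}) is small only if $G$ is close to $H$, and the noise is controlled by the mean at the price of a factor $\sqrt M$. No such bound is claimed in other directions. This is why we use $V(G)$ to discard a half-space and not to take a step. The algorithm has three stages.

\begin{enumerate}[1.]
\item \textit{Cutting planes.} Start the central-cut ellipsoid method in $\cL$ from the Frobenius ball of radius $2M\sqrt n$ about zero. Run it for $\lceil C_1d^2(M+\log n)\rceil$ steps, where $C_1$ is a large absolute constant. At the current centre $G$, proceed as follows.
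\begin{itemize}
\item If $\|G\|>2M$, take a unit eigenvector $\psi$ whose eigenvalue $\lambda$ has $|\lambda|=\|G\|$. Keep the half-space $\{G':\lambda\,\psi^\tp(G'-G)\psi\le0\}$.
\item Otherwise record $G$ and keep $\{G':\langle V(G),G'-G\rangle\ge0\}$. If $V(G)=0$, end this stage.
\end{itemize}
\item \textit{Selection.} Let $G_0$ be a recorded point with the smallest value of $\ell$.
\item \textit{Scoring.} Iterate $G_{i+1}:=G_i-\mathcal I^{-1}\nabla\ell(G_i)$ in $\cL$. Here $\mathcal I$ is the self-adjoint operator on $\cL$ with $\langle E,\mathcal IE\rangle=\|\cJ_{G_0}E\|_F^2$.
\end{enumerate}

The gradient is given by $\langle\nabla\ell(G),E\rangle=-\langle\cJ_GE,e^{-G/2}Se^{-G/2}-I\rangle$. Each step therefore needs one symmetric eigendecomposition and a number of arithmetic operations polynomial in $n$. We count these operations as exact. In that sense the cost is polynomial in $n$, $T$ and $M$.

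\section{The Rate of Convergence}

\begin{assumption}\label{data}
$y_t=\mu+Az_t$, where $A$ is $n\times n$ and $AA^\tp=\Sigma$. The variables $z_{t,i}$ are independent over $t$ and $i$, with mean zero, variance one and subgaussian norm at most $K$.
\end{assumption}

\begin{assumption}\label{par}
$\Sigma=e^H$, where $H\in\cL$ and $\|H\|\le M$ for a known $M\ge1$.
\end{assumption}

Assumption \ref{data} includes normal data. Assumption \ref{par} permits a condition number of $e^{2M}$. It imposes neither sparsity nor weak cross-sectional dependence.

\begin{thm}\label{main}
Suppose Assumptions \ref{data} and \ref{par} hold. Let $u\ge1$ and $N\ge C(d\log(2M)+u)$. Then the following hold with probability at least $1-e^{-u}$.
\begin{enumerate}[(i)]
\item The minimiser $\hat H$ is unique, and
\[
\delta(\hat\Sigma,\Sigma)\le C\sqrt{\frac{d+u}{N}} .
\]
\item We have
\[
\big\|\log(\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2})-P_{\cT}Z\big\|_F\le C\,\frac{d+u}{N}.
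\]
\item If in addition $N\ge CM(d\log(2M)+u)$, then the algorithm converges to the global QMLE:
\[
\delta(e^{G_i},\hat\Sigma)\le C4^{-i},\qquad i=0,1,2,\dots
\]
\end{enumerate}
\end{thm}

For normal data $P_\cT Z$ is the standardised score, and $\mathbb E\|P_\cT Z\|_F^2=2d/N$. Part (ii) is thus a finite sample form of efficiency. The rate in part (i) cannot be improved at any point of any model.

\begin{thm}\label{lower}
Let $y_1,\dots,y_T$ be independent $N(0,e^G)$ vectors, with $T\ge d$. For every $\cL$, every $H\in\cL$ and every estimator $\check\Sigma$, there is $G\in\cL$ with $\|G-H\|_F\le1$ under which
\[
\mathbb P\big(\delta(\check\Sigma,e^G)\ge c\sqrt{d/T}\big)\ge1/3 .
\]
Here $c$ is an absolute positive constant.
\end{thm}

\begin{corollary}\label{inter}
Suppose Assumptions \ref{data} and \ref{par} hold with $\cL=\cL_q$, $2\le n_j\le\bar n$ and $M=O(\log^\kappa n)$, where $q,\bar n,\kappa$ and $K$ are fixed. If $n\to\infty$ and $(\log n)^{q+\kappa}\log\log n/T\to0$, then the algorithm converges to $\hat\Sigma$ with probability tending to one, and
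\[
\frac{\|\hat\Sigma-\Sigma\|_F}{\|\Sigma\|_F}=O_p\Big(\frac{\log^qn}{\sqrt{nT}}\Big).
\]
The same rate holds for $\hat\Sigma^{-1}$, and in the relative spectral norm.
\end{corollary}

For $q=\kappa=1$, the bound of Linton and Tang (2019) is $\{\log^3n/(n^{2-\beta_1}T)\}^{1/2}+\log^2n/T$, where $\|\Sigma\|_F^2=O(n^{\beta_1})$. Corollary \ref{inter} gives the full factor $n^{-1/2}$ whatever the cross-sectional dependence, and it does so with interactions of any fixed order.

\subsection{A Single Array}

Consistency in the metric $\delta$ is impossible unless $T/d\to\infty$. Relative norms are weaker, and for them the results of Franks et al.\ (2026) allow $T=1$ in model (\ref{kron}). This survives interactions of bounded strength. For $\beta>0$ let
\[
\mathcal K:=\Big\{G\in\cL_q:\max_j\sum_{J\ni j}\|G_J\|\le\beta\Big\},\qquad \tilde H:=\arg\min_{G\in\mathcal K}\big\{\tr e^G-\tr(GS)\big\}.
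\]
This is the convex programme of Zwiernik (2023), with a constraint added. It uses $S$ only through its partial traces onto $q$ ways. When $q=1$ and the constraint is slack, $e^{\tilde H}$ is the quadratic form estimator computed from $S$.

\begin{thm}\label{single}
Suppose Assumption \ref{data} holds, $\Sigma=e^H$ with $H\in\mathcal K$, and $2\le n_j\le\bar n$. Let $q,\bar n,\beta$ and $K$ be fixed. There is $\gamma=\gamma(\beta,\bar n)>0$ such that, as $n\to\infty$ with any $N\ge1$,
\[
\|\tilde H-H\|=O_p\big(n^{-\gamma}N^{-1/2}\big).
\]
The same rate holds for the relative Frobenius and spectral errors of $e^{\tilde H}$ and $e^{-\tilde H}$.
\end{thm}

One array therefore suffices if $\mu$ is known, and two suffice otherwise. Every way may interact with every other, and $\beta$ need not be small. We do not claim that the exponent $\gamma$ is optimal.

\section{Test Statistics}

Consider $H_0:R\mu=r$, where $R$ is $p\times n$ of rank $p$, and the Wald statistic
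\[
W:=T(R\bar y-r)^\tp(R\hat\Sigma R^\tp)^{-1}(R\bar y-r).
\]
Here $S$ is centred at $\bar y$. The quantities $n,p,d$ and $M$ may all vary with $T$.

\begin{thm}\label{wald}
Suppose Assumptions \ref{data} and \ref{par} hold with $K$ fixed, and $d\log(2M)/T\to0$.
\begin{enumerate}[(i)]
\item Let the data be normal. Under $H_0$, the total variation distance between the law of $W$ and $\chi^2_p$ tends to zero. At any fixed level, the power of the test differs by $o(1)$, uniformly in $\mu$, from that of the test which uses the true $\Sigma$.
\item Without normality, let $R=I_n$, $n\to\infty$ and $d^3/(nT)\to0$. Then $(W-n)/\sqrt{2n}\xrightarrow{d}N(0,1)$ under $H_0$.
\end{enumerate}
\end{thm}

Part (i) allows any number of restrictions. For the interaction models of Corollary \ref{inter}, both parts need only $(\log n)^q\log\log n/T\to0$, so no power of $n$ has to be dominated by $T$.

\section{Concluding Remarks}

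We have shown that optimal estimation in polynomial time, with a sample size free of $n$ and only logarithmic in the condition number, is available for every log-linear covariance model. The group structure of the Kronecker product is not needed.

Some questions remain open. The algorithm needs $M$ times as many observations as our bound for the QMLE itself, and we do not know whether this gap is necessary for polynomial-time methods. We have not determined the best rate attainable in polynomial time from a single array. Serial dependence and heavy tails would require a substitute for inequality (\ref{hw}).

\appendix
\section{Appendix}

\subsection{Proof of Lemma \ref{chart}}

\begin{proof}
Put $\Gamma:=e^{-H}$ and work in its eigenbasis, with eigenvalues $\gamma_a$. Since $e^{-G}=\Gamma^{1/2}(I+Y)\Gamma^{1/2}$,
\[
\xi=\Phi(Y):=\cJ_H\big[\log\big(\Gamma^{1/2}(I+Y)\Gamma^{1/2}\big)-\log\Gamma\big].
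\]
The map $\Phi$ is injective on $\{Y\succ-I\}$. Let $R_s:=(\Gamma+sI)^{-1}$ and $D_s:=\Gamma R_s$. The latter is diagonal with entries in $(0,1]$. For $\|Y\|_F<1$, the resolvent formula for the logarithm and the Neumann series give
\[
\log e^{-G}-\log\Gamma=\int_0^\infty\big[R_s-(e^{-G}+sI)^{-1}\big]ds=\sum_{k\ge1}(-1)^{k-1}\int_0^\infty R_s\Gamma^{1/2}Y(D_sY)^{k-1}\Gamma^{1/2}R_s\,ds .
\]
The outer factors multiply entry $(a,b)$ by the positive weight $\sqrt{\gamma_a\gamma_b}/\{(\gamma_a+s)(\gamma_b+s)\}$. This weight integrates to $x/\sinh x$, where $x=\frac12\log(\gamma_a/\gamma_b)$. Applying $\cJ_H$ therefore normalises it to a probability measure $\pi_{ab}$. Thus $\Phi(Y)=Y+\sum_{k\ge2}\Phi_k(Y,\dots,Y)$, where
\[
[\Phi_k(Y_1,\dots,Y_k)]_{ab}:=(-1)^{k-1}\int[Y_1D_sY_2\cdots D_sY_k]_{ab}\,\pi_{ab}(ds).
\]
Let $|Y|$ denote the matrix of absolute values of the entries of $Y$. The last display is at most $[\,|Y_1|\cdots|Y_k|\,]_{ab}$ in modulus. Hence $\|\Phi_k(Y_1,\dots,Y_k)\|_F\le\prod_i\|Y_i\|_F$.

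On the ball $\|Y\|_F\le1/8$, it follows that $D\Phi$ is within $(7/8)^{-2}-1<1/3$ of the identity, and that $D^2\Phi$ and $D^3\Phi$ are bounded by absolute constants. This gives (i).

If $\|\xi\|_F\le1/12$, then $Y\mapsto\xi+Y-\Phi(Y)$ is a contraction of that ball. By injectivity, its fixed point $\Psi(\xi)$ is $Y(G)$. Differentiating $\Phi(\Psi(\xi))=\xi$ three times gives (ii).

Finally, write $Y'=Y(G')$. By invariance,
\[
\delta(e^G,e^{G'})=\big\|\log\big(I+(I+Y')^{-1/2}(Y-Y')(I+Y')^{-1/2}\big)\big\|_F .
\]
This is comparable to $\|Y-Y'\|_F$, and hence to $\|\xi-\xi'\|_F$.
\end{proof}

\subsection{Proof of Lemma \ref{spurious}}

\begin{proof}
Let $\cL$ consist of the matrices $G(a,\theta)=\left(\begin{smallmatrix}a&\theta\\ \theta&\theta\end{smallmatrix}\right)$, and let $H=G(b,0)$ with $b$ large. Since $\Sigma\succeq I$ and $e^{-x}+x\ge|x|$, we have $\ell(G)\ge\|G\|$. Both eigenvalues of $G(9b,2b)$ exceed $b$, so $\ell(G(9b,2b))\le11b+2$.

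Now let $\theta=2$. The smaller eigenvalue $\lambda$ is at most 2, and the squared first coordinate of its unit eigenvector is $4/\{4+(a-\lambda)^2\}$. Therefore
\[
\ell(G)\ge\max\Big\{\|G\|,\ \frac{e^{b-2}}{1+\|G\|^2}-2\|G\|\Big\}>11b+2
\]
for large $b$. The minimum of $\ell$ over the half-plane $\theta\ge2$ is thus attained in its interior. The minimiser has norm at most $11b+2$, so it is interior to $\Theta$ if $M=6b+2$.
\end{proof}

\subsection{Proof of Lemma \ref{sign}}

\begin{proof}
Let $(h_a,\varphi_a)$ and $(g_b,\psi_b)$ be orthonormal eigenpairs of $H$ and $G$. Put $U_{ab}:=\varphi_a^\tp\psi_b$ and $\omega_{ab}:=h_a-g_b$, so that $|\omega_{ab}|\le3M$. Define
\[
B:=e^{H/2}e^{-G/2},\qquad F:=e^{H/2}(H-G)e^{-G/2}.
\]
Then $Y=BB^\tp-I$ and $Q=BF^\tp$. Use the basis $\varphi_a$ on the left and $\psi_b$ on the right. The entries of $H-G$, $e^He^{-G}-I$, $B-I$ and $F$ are then $U_{ab}$ times
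\[
\omega_{ab},\qquad e^{\omega_{ab}}-1,\qquad e^{\omega_{ab}/2}-1,\qquad\omega_{ab}e^{\omega_{ab}/2},
\]
respectively. In particular,
\[
m=\sum_{a,b}U_{ab}^2\,\omega_{ab}(e^{\omega_{ab}}-1)\ge0 .
\]
For real $\omega$ we have
\[
(e^{\omega/2}-1)^2\le\tfrac14\omega(e^\omega-1),\qquad\omega^2e^\omega\le(1+|\omega|)\,\omega(e^\omega-1).
\]
The first is the Cauchy--Schwarz inequality for $\int_0^\omega e^{s/2}ds$. The second follows from $e^{|\omega|}\ge1+|\omega|$. Hence $\|B-I\|_F\le\sqrt m/2$ and $\|F\|_F^2\le4Mm$. To finish, use $\|Y\|_F\le2\|B-I\|_F+\|B-I\|_F^2$ and $\|Q\|_F\le(1+\|B-I\|_F)\|F\|_F$.
\end{proof}

\subsection{Proof of Theorem \ref{main}}

\begin{proof}
\textit{Step 1: the random event.} Put
\[
\eta_0:=C\sqrt{(d+u)/N},\qquad\eta:=C\sqrt{(d\log(2M)+u)/N}.
\]
With probability at least $1-e^{-u}$, both of the following hold.
\begin{enumerate}[(a)]
\item $\|P_\cT Z\|_F\le\eta_0$ and $|\tr Z|\le\eta_0\sqrt n$. Also $|\tr(Z\,D^2\Psi(\xi)[w,w])|\le\eta_0$ for all $\xi,w\in\cT$ with $\|\xi\|_F\le1/12$ and $\|w\|_F\le1$.
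\item $|\tr(ZY(G))|\le\eta\|Y(G)\|_F$ and $|\tr(ZQ(G))|\le\eta\|Q(G)\|_F$ for all $G\in\Theta$.
\end{enumerate}
For (a), apply Lemma \ref{chain} to the unit ball of $\cT$, to $\{I/\sqrt n\}$, and to the set of matrices $D^2\Psi(\xi)[w,w]$. By Lemma \ref{chart}(ii), the last set is a bounded Lipschitz image of a product of two $d$-dimensional balls. Statement (b) is Lemma \ref{unif}. The union bound is absorbed by adding a constant to $u$. The rest of the proof is deterministic.

\medskip\textit{Step 2: local convexity.} We have
\begin{equation}\label{lik}
\ell(G)-\ell(H)=\tr Y-\log\det(I+Y)+\tr(ZY),\qquad Y=Y(G).
\end{equation}
Regard this as a function $f$ of $\xi=\xi(G)\in\cT$. Then $\nabla f(0)=P_\cT Z$. Take $\|\xi\|_F\le1/12$ and a unit vector $w=\cJ_HE$ in $\cT$. Write $\dot Y:=D\Psi(\xi)[w]$ and $\ddot Y:=D^2\Psi(\xi)[w,w]$. Then
\[
D^2f(\xi)[w,w]=\|(I+Y)^{-1/2}\dot Y(I+Y)^{-1/2}\|_F^2+\tr\big[(I-(I+Y)^{-1})\ddot Y\big]+\tr(Z\ddot Y).
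\]
With $B=e^{H/2}e^{-G/2}$ we have $\dot Y=B(\cJ_GE)B^\tp$ and $I+Y=BB^\tp$. So the first term equals $\|\cJ_GE\|_F^2$. By Lemma \ref{chart} and (a), there is an absolute constant $C_0$ such that
\begin{equation}\label{hess}
\big|\|\cJ_GE\|_F^2-1\big|\le C_0\|\xi\|_F,\qquad\big|D^2f(\xi)[w,w]-1\big|\le C_0\|\xi\|_F+\eta_0 .
\end{equation}
Set $r_0:=\min\{1/12,1/(20C_0)\}$ and $a:=r_0/10$. The condition on $N$ lets us assume that $\eta_0,\eta\le a/12$. On the ball $\mathcal B:=\{\xi\in\cT:\|\xi\|_F\le r_0\}$, both quadratic forms in (\ref{hess}) then have their eigenvalues in $[0.9,1.1]$. Points of $\mathcal B$ correspond to points of $\Theta$, because $\|G-H\|_F\le\|\xi\|_F$.

Thus $f$ has a unique minimiser $\hat\xi$ on $\mathcal B$. It satisfies
\[
0\ge\langle\nabla f(\hat\xi),\hat\xi\rangle\ge\langle P_\cT Z,\hat\xi\rangle+0.9\|\hat\xi\|_F^2 ,
\]
so $\|\hat\xi\|_F\le\eta_0/0.9<r_0/100$. Hence $\hat\xi$ is interior and $\nabla f(\hat\xi)=0$. Integrating (\ref{hess}) from $0$ to $\hat\xi$ gives $\|\hat\xi+P_\cT Z\|_F\le C\eta_0^2$.

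\medskip\textit{Step 3: the global minimum.} Let $G\in\Theta$ and $y:=\|Y(G)\|_F$. We use $x-\log(1+x)\ge x^2/\{2(1+|x|)\}$ for $x>-1$, and $x-\log(1+x)\le x^2$ for $x\ge-1/2$. By (\ref{lik}) and (b),
\begin{align*}
\ell(G)-\ell(H)&\ge\frac{y^2}{2(1+y)}-\eta y\ge\frac{a^2}4&&\text{if }y\ge a,\\
\ell(G)-\ell(H)&\le y^2+\eta y\le\frac{a^2}{12}&&\text{if }y\le a/4 .
\end{align*}
Together with Lemma \ref{chart}(i), this shows that for $G,G'\in\Theta$,
\begin{equation}\label{select}
\ell(G)\le\ell(G')\ \text{ and }\ \|Y(G')\|_F\le a/4\quad\Longrightarrow\quad\|\xi(G)\|_F\le r_0/7 .
\end{equation}
Taking $G'=H$, every minimiser of $\ell$ on $\Theta$ lies in $\mathcal B$ and so corresponds to $\hat\xi$. Part (i) follows from Lemma \ref{chart}(iii). For part (ii), note that
\[
\log(\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2})=-\log(I+\Psi(\hat\xi)),
\]
which is within $C\|\hat\xi\|_F^2$ of $-\hat\xi$.

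\medskip\textit{Step 4: the cuts.} Let $m_0:=(a/8)^2$. The stronger condition on $N$ lets us assume that $\eta\sqrt M(16/a+1)\le1/2$. If $G\in\Theta$ and $m(G)>m_0$, then Lemma \ref{sign} gives $\|Q(G)\|_F\le\sqrt M(16/a+1)\,m(G)$. By (\ref{cut}) and (b),
\[
\langle V(G),H-G\rangle\ge m(G)/2>m_0/2 .
\]
By (a), $\|S\|_F\le\tr S\le e^M(n+\tr Z)\le2ne^M$, so $\|V(G)\|_F\le3ne^{3M}$. Hence $V(G)\ne0$, and the cut at $G$ retains the whole ball in $\cL$ with centre $H$ and radius
\[
r_1:=m_0/(6ne^{3M}).
\]
This ball lies in $\Theta$. It is therefore inside the initial ellipsoid, and it is retained by the cuts made at centres outside $\Theta$.

Suppose that every recorded point has $m(G)>m_0$. Then the ball lies in every ellipsoid. But each step multiplies the volume by at most $e^{-1/(2d+2)}$ (Gr\"otschel, Lov\'asz and Schrijver (1988), Chapter 3). So there can be at most $2d(d+1)\log(2M\sqrt n/r_1)$ steps, which is a contradiction when $C_1$ is large.

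Some recorded $G'$ therefore has $m(G')\le m_0$. By Lemma \ref{sign}, $\|Y(G')\|_F\le a/4$. Now (\ref{select}) gives $\|\xi(G_0)\|_F\le r_0/7$.

\medskip\textit{Step 5: scoring.} Let $\xi_i:=\xi(G_i)$. In these coordinates the iteration is $\xi_{i+1}=\xi_i-\mathcal I_0^{-1}\nabla f(\xi_i)$, where $\mathcal I_0$ has eigenvalues in $[0.9,1.1]$ by Step 2. If $\xi_i\in\mathcal B$, let $\mathcal F_i$ be the average Hessian of $f$ on the segment from $\hat\xi$ to $\xi_i$. Then
\[
\|\xi_{i+1}-\hat\xi\|_F=\|\mathcal I_0^{-1}(\mathcal I_0-\mathcal F_i)(\xi_i-\hat\xi)\|_F\le\tfrac14\|\xi_i-\hat\xi\|_F .
\]
By induction $\|\xi_i\|_F\le2\|\hat\xi\|_F+r_0/7<r_0$ for all $i$. Part (iii) follows from Lemma \ref{chart}(iii).
\end{proof}

\subsection{Proof of Theorem \ref{lower}}

\begin{proof}
Use the coordinates $\xi$ based at $H$, and let $r:=\sqrt{d/T}/12$. By a volume argument, the ball of radius $r$ in $\cT$ contains at least $4^d$ points that are $r/4$ apart. The corresponding matrices satisfy $\|G-H\|_F\le r$. By Lemma \ref{chart}(iii), their exponentials are $cr$ apart in the metric $\delta$.

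For each of them, the Kullback--Leibler divergence of the law of the sample from its law under $H$ is
\[
\frac T2\big\{\tr(I+Y)^{-1}-n+\log\det(I+Y)\big\}\le T\|Y\|_F^2\le\frac94Tr^2=\frac d{64}.
\]
By Fano's inequality, any rule for identifying the point has maximal error probability at least $1-(d/64+\log2)/(d\log4)\ge1/3$. Apply this to the point nearest to $\check\Sigma$.
\end{proof}

\subsection{Proof of Corollary \ref{inter}}

\begin{proof}
Theorem \ref{main} applies, and its proof gives $\|\hat H-H\|_F\le\|\hat\xi\|_F=O_p(\sqrt{d/T})$. A matrix $E_J$ that acts on at most $q$ ways satisfies $\|E_J\|\le\bar n^{q/2}\|E_J\|_F/\sqrt n$. By orthogonality and the Cauchy--Schwarz inequality,
\[
\|E\|\le\{\bar n(v+1)\}^{q/2}\|E\|_F/\sqrt n\qquad\text{for }E\in\cL_q .
\]
Hence $\|\hat H-H\|=O_p(\log^qn/\sqrt{nT})$.

Next, $e^G-e^H=\int_0^1e^{sG}(G-H)e^{(1-s)H}ds$. The inequalities of H\"older and Weyl then give, for every Schatten norm $\|\cdot\|_{(p)}$,
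\begin{equation}\label{duh}
\|e^G-e^H\|_{(p)}\le\|G-H\|\,e^{\|G-H\|}\,\|e^H\|_{(p)} .
\end{equation}
Apply this to $(\hat H,H)$ and to $(-\hat H,-H)$.
\end{proof}

\subsection{Proof of Theorem \ref{single}}

In this subsection constants may also depend on $q$, $\bar n$ and $\beta$. Let $\rho_G:=e^G/\tr e^G$ and $\Lambda(G):=\log\tr e^G$. We first give two lemmas.

\begin{lemma}\label{purity}
If $G\in\mathcal K$, then $\|\rho_G\|\le e^{-\epsilon v}$, where $\epsilon:=2e^{-2\beta-2}$.
\end{lemma}

\begin{proof}
Let $\psi$ be a unit top eigenvector of $G$, and let $\varsigma:=\prod_j(1-\epsilon+\epsilon\cE_j)(\psi\psi^\tp)$. Then
\[
\tr(G\varsigma)=\sum_J(1-\epsilon)^{|J|}\psi^\tp G_J\psi\ge\lambda_{\max}(G)-\epsilon\beta v .
\]
The map $1-\epsilon+\epsilon\cE_j$ is a depolarizing channel on way $j$. King (2003) proved that the minimal output entropy of the tensor product of a depolarizing channel and any other channel is the sum of their minimal output entropies. On one way, every pure input gives $n_j-1$ output eigenvalues equal to $\epsilon/n_j$. Hence
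\[
-\tr(\varsigma\log\varsigma)\ge v\,(\epsilon/2)\log(2/\epsilon)=v\epsilon(\beta+1).
\]
The Gibbs variational principle gives $\Lambda(G)\ge\tr(G\varsigma)-\tr(\varsigma\log\varsigma)\ge\lambda_{\max}(G)+\epsilon v$.
\end{proof}

\begin{lemma}\label{convex}
If $G\in\mathcal K$, $E\in\cL_q$ and $\tr E=0$, then $D^2\Lambda(G)[E,E]\ge cv^{-C}\|E\|^2$.
\end{lemma}

\begin{proof}
Write $\rho:=\rho_G$, with eigenvalues $\rho_a$, and $X:=E-\tr(\rho E)I$. Since $\tr E=0$, we have $\|X\|\ge\|E\|/2$. Rescale so that $\|X\|=1$, and put $e_0:=\|X\rho^{1/2}\|_F$. Since $|\log(\rho_a/\rho_b)|\le2\beta v$, in the eigenbasis of $\rho$ we have
\[
D^2\Lambda(G)[E,E]=\sum_{a,b}X_{ab}^2\int_0^1\rho_a^s\rho_b^{1-s}ds\ge\frac{e_0^2}{1+2\beta v}.
\]
It remains to bound $e_0$ from below.

Let $O$ be an orthogonal matrix acting on at most $q$ ways. Expand the $k$-fold commutator of $G$ with $O$ in the terms $G_J$. The $i$th term must meet a set of at most $iq$ ways, so the commutator has norm at most $(2\beta q)^kk!$. Hence $\|\rho^{-s}O\rho^{s}\|\le2$ for $s:=1/(4\beta q)$.

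The entire function $z\mapsto X\rho^zO\rho^{1/2-z}$ is bounded on vertical strips. Its Frobenius norm is at most $e_0$ on $\mathrm{Re}\,z=1/2$, and at most 2 on $\mathrm{Re}\,z=-s$. By the three lines theorem,
\begin{equation}\label{three}
\|XO\rho^{1/2}\|_F\le2e_0^\theta,\qquad\theta:=1/(1+2\beta q).
\end{equation}

For a set $L$ of at most $q$ ways, let $X^L:=\prod_{j\in L}(1-\cE_j)X=\sum_{J\supseteq L}X_J$. The matrix $\cE_jX$ is the average of $O_j^\tp XO_j$ over Haar orthogonal matrices $O_j$ on way $j$. So $X^L$ is a signed sum of at most $2^q$ averages of conjugates of $X$ by orthogonal matrices acting on $L$. By (\ref{three}), $\|X^LO\rho^{1/2}\|_F\le2^{q+1}e_0^\theta$ whenever $O$ is orthogonal and acts on $L$.

M\"obius inversion gives $X_J=\sum_{L\supseteq J,\,|L|\le q}(-1)^{|L\setminus J|}X^L$. Therefore $\|X_JO\rho^{1/2}\|_F\le Cv^qe_0^\theta$ for every orthogonal $O$ acting on $J$. Averaging the square of this over Haar matrices $O=\bigotimes_{j\in J}O_j$ yields $\|X_J\|_F/\sqrt n\le Cv^qe_0^\theta$. Thus
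\[
1=\|X\|\le\sum_{|J|\le q}\|X_J\|\le Cv^{2q}e_0^\theta ,
\]
which is the required bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{single}]
Choose a basis $E_1=I,E_2,\dots,E_d$ of $\cL_q$ that is orthonormal for $\langle\cdot,\cdot\rangle/n$, with each element acting on at most $q$ ways. Then $\|E_i\|\le C$. With $\rho:=\rho_H$,
\[
\frac{\tr(E_i(S-\Sigma))}{\tr\Sigma}=\tr(Z\rho^{1/2}E_i\rho^{1/2}),\qquad\|\rho^{1/2}E_i\rho^{1/2}\|_F\le C\|\rho\|^{1/2}.
\]
By (\ref{hw}) and Lemma \ref{purity}, each of these variables has mean absolute value at most $Cb$, where $b:=e^{-\epsilon v/2}N^{-1/2}$. Hence $\tr S/\tr\Sigma=1+O_p(b)$. With $\hat\rho:=S/\tr S$, we also get $\sum_i|\tr(E_i(\hat\rho-\rho))|=O_p(db)$.

Minimising first over the coefficient of $I$ shows that $\tr e^{\tilde H}=\tr S$, and that the traceless part of $\tilde H$ minimises $\Lambda(G)-\tr(G\hat\rho)$ over the traceless members of $\mathcal K$. Let $\Delta$ be the traceless part of $\tilde H-H$. The set $\mathcal K$ is convex and $\nabla\Lambda(H)=\rho$, so Lemma \ref{convex} gives
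\[
cv^{-C}\|\Delta\|^2\le\tr(\Delta(\hat\rho-\rho))\le\|\Delta\|\,O_p(db).
\]
The coefficient of $I$ in $\tilde H-H$ is at most $|\log(\tr S/\tr\Sigma)|+\|\Delta\|$ in modulus. So $\|\tilde H-H\|=O_p(v^Cb)$. Since $\log n/\log\bar n\le v\le\log_2n$, we may take $\gamma=\epsilon/(3\log\bar n)$. The last claim follows from (\ref{duh}).
\end{proof}

\subsection{Proof of Theorem \ref{wald}}

\begin{proof}
By Theorem \ref{main}, $\delta:=\delta(\hat\Sigma,\Sigma)=O_p(\sqrt{d/T})$, and its law does not depend on $\mu$.

For part (i), $\bar y$ is independent of $\hat\Sigma$. Condition on $\hat\Sigma$, with $\delta\le1$. By Pinsker's inequality, the law of $\sqrt T(\bar y-\mu)$ is within $C\delta$ of $N(0,\hat\Sigma)$ in total variation. Under the latter law, $W$ is exactly noncentral $\chi^2_p$ with parameter
\[
\hat\lambda:=T(R\mu-r)^\tp(R\hat\Sigma R^\tp)^{-1}(R\mu-r).
\]
This proves the claim under $H_0$. In general $e^{-\delta}\lambda\le\hat\lambda\le e^\delta\lambda$, where $\lambda$ is computed from $\Sigma$. Multiplying $\lambda$ by $1+o(1)$ changes the power by $o(1)$. To see this, pass to subsequences. If $\lambda/\sqrt p\to\infty$, both powers tend to one. If $\lambda/\sqrt p$ is bounded, use continuity when $p$ is fixed and the normal approximation when $p\to\infty$.

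For part (ii), let $x:=\sqrt T\,\Sigma^{-1/2}(\bar y-\mu)$ and $\hat Y:=Y(\hat H)$. Then
\[
W=x^\tp x+\tr\hat Y+\tr\big((xx^\tp-I)\hat Y\big),\qquad|\tr\hat Y|\le\sqrt n\,\|\hat Y\|_F .
\]
The vector $x$ is an orthogonal transform of $\sqrt T\bar z$, which has independent subgaussian coordinates. So (\ref{hw}) holds for $xx^\tp-I$ with $N=1$. Apply Lemma \ref{chain} to $\{\Psi(\xi):\xi\in\cT,\|\xi\|_F\le\varrho\}$ after rescaling, with $\varrho$ a large multiple of $\sqrt{d/T}$. The last term of $W$ is then $O_p(d\sqrt{d/T})$, whence $W-x^\tp x=o_p(\sqrt n)$.

Finally, $x^\tp x$ is a sum of $n$ independent terms with mean 1, variance $2+O(1/T)$ and bounded third moments. Lyapounov's theorem completes the proof.
\end{proof}

\section{Auxiliary Lemmas}

We use the Hanson--Wright inequality (Rudelson and Vershynin (2013)). If $z$ has independent centred coordinates with subgaussian norm at most $K$, then for any matrix $B$,
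\[
\mathbb P\big(|z^\tp Bz-\mathbb Ez^\tp Bz|>C(\|B\|_F\sqrt u+\|B\|u)\big)\le2e^{-u}.
\]
Under Assumption \ref{data}, $O:=\Sigma^{-1/2}A$ is orthogonal. For fixed $Q$, the variable $\tr(ZQ)$ is the centred quadratic form in $(z_{t,i})$ with matrix $N^{-1}\Pi\otimes O^\tp QO$, where $\Pi$ is a projection of rank $N$. Writing $\tau(u):=\sqrt{u/N}+u/N$, we obtain
\begin{equation}\label{hw}
\mathbb P\big(|\tr(ZQ)|>C\tau(u)\|Q\|_F\big)\le2e^{-u}.
\end{equation}
Throughout this section, $u\ge1$.

\begin{lemma}\label{chain}
Let $\mathcal Q$ be a subset of the Frobenius unit ball. Suppose that it has an $\varepsilon$-net of size at most $(2/\varepsilon)^D$ for every $\varepsilon\le1$, where $D\ge1$. Then $\sup_{Q\in\mathcal Q}|\tr(ZQ)|\le C\tau(D+u)$ with probability at least $1-e^{-u}$.
\end{lemma}

\begin{proof}
Let $Q_0:=0$, and let $Q_j$ approximate $Q$ in a $2^{-j}$-net. The increments $Q_j-Q_{j-1}$ have norm at most $3\cdot2^{-j}$ and take at most $e^{2D(j+1)}$ values. Apply (\ref{hw}) to each value, with $u_j:=(2D+1)(j+1)+u$. The total failure probability is below $e^{-u}$, and $\sum_j2^{-j}\tau(u_j)\le C\tau(D+u)$.
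\end{proof}

The next proof uses a packing argument of Dudley (1978) and the following theorem of Warren (1968). If $l\ge d$, then $l$ real polynomials of degree at most $k$ on $\mathbb R^d$ realise at most $(4ekl/d)^d$ patterns of nonzero signs.

\begin{lemma}\label{poly}
Let $\mathsf p:\cL\to\mathbb R^{n\times n}$ be a polynomial map of degree at most $k$, where $k\ge1$. With probability at least $1-e^{-u}$,
\[
|\tr(Z\mathsf p(G))|\le C\tau(d\log(2k)+u)\,\|\mathsf p(G)\|_F\qquad\text{for all }G\in\cL .
\]
\end{lemma}

\begin{proof}
Take $L$ matrices of the form $\mathsf p(G)/\|\mathsf p(G)\|_F$ that are pairwise $\varepsilon$ apart, where $\varepsilon\le1$. A standard normal linear functional gives opposite signs to any two of them with probability at least $\varepsilon/\pi$. By the union bound, there are $l:=d+\lceil2\pi\varepsilon^{-1}\log L\rceil$ functionals under which they have distinct patterns of nonzero signs.

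Warren's theorem gives $L\le(4ekl/d)^d$. So $x:=(\log L)/d$ satisfies $x\le\log(Ck/\varepsilon)+\log(1+x)$. It follows that $\log L\le Cd\log(2k)\log(2/\varepsilon)$. Now apply Lemma \ref{chain}.
\end{proof}

\begin{lemma}\label{unif}
Suppose Assumptions \ref{data} and \ref{par} hold, and let $X$ be either of the maps $Y$ and $Q$. With probability at least $1-2e^{-u}$,
\[
|\tr(ZX(G))|\le C\tau(d\log(2M)+u)\,\|X(G)\|_F\qquad\text{for all }G\in\Theta .
\]
\end{lemma}

\begin{proof}
Write $X=\sum_{k\ge0}\mathsf p_k$, where, for $Y$ and $Q$ respectively,
\[
\mathsf p_k(G):=e^{H/2}\,\frac{(-G)^{k+1}-(-H)^{k+1}}{(k+1)!}\,e^{H/2},\qquad\mathsf p_k(G):=e^{H/2}\,\frac{(-G)^k}{k!}\,(H-G)e^{H/2}.
\]
In both cases $\mathsf p_k$ has degree at most $k+1$, and on $\Theta$
\[
\|\mathsf p_k(G)\|_F\le e^M\frac{(2M)^k}{k!}\|H-G\|_F,\qquad\|H-G\|_F\le e^{3M}\|X(G)\|_F .
\]
For $Q$, the second bound follows from $H-G=e^Ge^{-H/2}Qe^{-H/2}$. For $Y$, use the two bases in the proof of Lemma \ref{sign}, together with $|e^{-g}-e^{-h}|\ge e^{-2M}|g-h|$ for $g,h\le2M$ and $\|e^{-G}-e^{-H}\|_F\le e^M\|Y\|_F$.

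Since $k!\ge(k/e)^k$, we get $\|\mathsf p_k(G)\|_F\le2^{-k}\|X(G)\|_F$ for $k\ge k_0:=\lceil30M\rceil$. Hence $\sum_{k<k_0}\mathsf p_k$ has degree at most $k_0$ and norm at most $2\|X(G)\|_F$. Apply Lemma \ref{poly} to this sum, and to each $\mathsf p_k$ with $k\ge k_0$, with $u+k$ in place of $u$. The result follows because
\[
\sum_{k\ge k_0}2^{-k}\tau\big(d\log(2k+2)+u+k\big)\le C\tau(d+u).\qedhere
\]
\end{proof}

\end{document}
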